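\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\pair}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{On the optimal convergence rate of deterministic splitting methods
for finding the proximal mapping of the sum of two convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the proximal mapping of the sum of two convex
functions on an infinite-dimensional Hilbert space can be computed from $n$
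evaluations of the individual proximal mappings. The $O(1/k)$ rate of
Matsushita (arXiv:1809.04250) requires the resolvent of the sum of the
subdifferentials to exist. We replace this hypothesis by an inequality with a
concave modulus $\Phi$, of which it is the linear case. For every $\Phi$ and
$n$, the optimal worst-case squared error of deterministic methods equals the
value of a convex program in $n$ variables. For a H\"older modulus with
exponent $\gamma\in(0,1]$, the optimal error has order
$n^{-\gamma/(2-\gamma)}$, and our explicit upper bound is asymptotically exact
if and only if $\gamma\ge 2/3$. Matsushita's method, which does not use
$\Phi$, converges whenever the domains intersect. Apart from an $O(1/k)$ term
due to the starting point, its error is asymptotically at most five times the
optimal worst-case error. We then carry the estimates over to best
approximation problems with an error bound.
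\end{abstract}

\section{Introduction}
This paper determines how accurately a deterministic splitting method can
solve the problem
\begin{equation}\label{Prob}
\mbox{minimize}~\frac12\norm{x-z}^2+f(x)+g(x),
\end{equation}
where $z$ is a given point of a real Hilbert space $H$ and
$f,g\colon H\to(-\infty,\infty]$ are proper, lower semicontinuous and convex
with $\dom f\cap\dom g\ne\emptyset$. The unique solution is
$u:=\prox_{f+g}(z)$. For the indicator functions of two sets $C$ and $D$, it
is the best approximation to $z$ from $C\cap D$. We suppose that $f$ and $g$
are accessible only through their own proximal mappings.

Building on Arag\'on Artacho and Campoy \cite{AC} and on Davis and Yin
\cite{DY}, Matsushita constructed a method whose $k$th iterate lies within
$O(1/k)$ of $u$, provided that the resolvent $J_{\partial f+\partial g}(z)$
exists \cite[Corollary 5.1]{M}. Under this hypothesis the room for improvement
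is understood. Woodworth and Srebro \cite{WS} proved lower bounds for proximal
oracles, and Chari, Jang, Ryu and A\c{c}\i kme\c{s}e \cite{CJRA} identified
the optimal leading constant of the $O(1/k)$ rate (see also \cite{Ex} for
exact results on affine subspaces). However, the hypothesis can fail already
for a disc and a tangent line. Dykstra's algorithm converges without it
\cite{BC2}. Under regularity conditions, rates are known for Dykstra's
algorithm \cite{P,WP}, for Halpern-type iterations \cite{BGBS} and for penalty
methods \cite{CSJW,SSJ}. These results concern particular methods. We know of
none that identifies the best possible error when the resolvent need not
exist, or that describes the method of \cite{M} in this situation.

Our aim is to settle both points. We consider the class $\mathcal P(\Phi)$ of
all pairs $(f,g)$ such that, for all $x,y\in H$,
\begin{equation}\label{Reg}
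\pair{z-u}{\frac{x+y}2-u}-f(x)-g(y)+f(u)+g(u)
\le\Phi\left(\frac{\norm{x-y}}2\right),
\end{equation}
where $\Phi$ is a concave modulus. For $x=y$ this is the optimality condition
of (\ref{Prob}). The resolvent exists exactly when (\ref{Reg}) holds with a
linear $\Phi$. An error bound for two sets implies (\ref{Reg}), and every pair
satisfies (\ref{Reg}) on each ball for some $\Phi$. Let $\varepsilon_n(\Phi)$
be the optimal worst-case error on $\mathcal P(\Phi)$ of deterministic methods
with $n$ proximal evaluations, and put
\begin{equation}\label{Theta}
\Theta(\tau):=\max_{s\ge0}\{\Phi(s)-\tau s^2\}\qquad(\tau>0).
\end{equation}

Firstly, we find $\varepsilon_n(\Phi)$ exactly. If $\dim H\ge2n+1$, its square
is the value $\E_n(\Phi)$ of a convex program in $n$ variables, and the
hardest instances are best approximation problems for two simplices
(Theorem \ref{Exact}). For $n\ge2$ this gives
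\[
\frac45\sqrt{\Theta(n^2)}\le\varepsilon_n(\Phi)\le\sqrt{\Theta(n(n-1))}.
\]
For $\Phi(s)=\kappa s^\gamma$ both sides have order $n^{-\gamma/(2-\gamma)}$.
In infinite dimensions the upper bound is then asymptotically exact if and
only if $\gamma\ge2/3$.

Secondly, we show that the unmodified method of \cite{M} converges strongly to
$u$ for every instance of (\ref{Prob}). In infinite dimensions, its error on
an instance in $\mathcal P(\Phi)$ after $n$ evaluations is at most
$(5+o(1))\varepsilon_n(\Phi)+O(1/n)$, where the last term depends on the
instance and the starting point. Thus, apart from that term, even a method
designed for a given $\Phi$ and $n$ can improve this guarantee asymptotically
by a factor of at most five.

Finally, we show that the explicit lower bounds persist asymptotically for
pairs of sets with a metric error bound. We also give fixed pairs of sets on
which the method of \cite{M} converges at the exact order
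$k^{-\gamma/(2-\gamma)}$, $0<\gamma<1$, or arbitrarily slowly.

Section 2 fixes the notation and explains (\ref{Reg}). Section 3 introduces
and estimates $\E_n(\Phi)$. The main theorems are proved in section 4 and
applied to best approximation in section 5. Section 6 concludes.

\section{Basic definitions and preliminaries}
We refer to \cite{BC} for convex analysis. For $\sigma>0$, the point
$p=\prox_{\sigma f}(q)$ is characterized by $q-p\in\sigma\partial f(p)$. The
resolvent $J_{\partial f+\partial g}(z)$ exists if and only if
$z-u\in\partial f(u)+\partial g(u)$. For a nonempty closed convex set $C$, we
write $i_C$, $P_C$ and $d(\cdot,C)$ for the indicator function, the metric
projection and the distance function. Thus $\prox_{\sigma i_C}=P_C$.

In $\R^{n}$ and $\ell^2$, the standard unit vectors are $e_j$, and $\Pi_j$ is
the projection onto the first $j$ coordinates, with $\Pi_0:=0$. If
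$y\in\ran\Pi_j$, then $\norm{\Pi_jP_C(y)-y}\le\norm{P_C(y)-y}$. Hence
\begin{equation}\label{Inv}
\Pi_jC\subset C\quad\Longrightarrow\quad P_C(\ran\Pi_j)\subset\ran\Pi_j.
\end{equation}

An {\it $n$-step method} is a deterministic rule of the following kind. In
step $j=1,\dots,n$ it uses the previous answers to select one of the two
functions, a parameter $\sigma_j>0$ and a point $q_j\in H$. It then receives
$\prox_{\sigma_jf}(q_j)$ or $\prox_{\sigma_jg}(q_j)$. At the end it returns a
point $\hat u$. The rule may depend on $z$, $n$ and $\Phi$, and no linear span
condition is imposed. We set
\[
\varepsilon_n(\Phi):=\inf_{n\text{-step methods}}~
\sup_{(f,g)\in\mathcal P(\Phi)}\norm{\hat u-u}.
\]

A {\it modulus} is a continuous, concave, nondecreasing function
$\Phi\colon[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. For each
$\delta>0$ there is $L$ with $\Phi(s)\le\delta+Ls$ for all $s$. So $\Theta$ is
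finite, and it is positive, nonincreasing and tends to $0$. From
$\tau\Theta(\tau)=\max_s\{\tau\Phi(s/\tau)-s^2\}$ we see that
\begin{equation}\label{Mono}
\tau\Theta(\tau)~\mbox{is nondecreasing, and tends to $\infty$ if}~
\lim_{s\to0}\Phi(s)/s=\infty.
\end{equation}
For the {\it H\"older modulus} $\Phi(s)=\kappa s^\gamma$, where $\kappa>0$ and
$0<\gamma\le1$,
\begin{equation}\label{Hol}
\Theta(\tau)=\left(1-\frac\gamma2\right)\kappa
\left(\frac{\gamma\kappa}{2\tau}\right)^{\gamma/(2-\gamma)}.
\end{equation}

Put $h_f(x):=\pair{z-u}{x-u}-2(f(x)-f(u))$, and define $h_g$ in the same way.
These functions are concave and weakly upper semicontinuous, vanish at $u$ and
have continuous affine majorants. Since $z-u\in\partial(f+g)(u)$, we have
$h_f+h_g\le0$. Inequality (\ref{Reg}) reads
\begin{equation}\label{Reg2}
h_f(x)+h_g(y)\le2\Phi(\norm{x-y}/2).
\end{equation}

\begin{proposition}\label{Meaning}
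The following hold for problem (\ref{Prob}).
\begin{enumerate}
\item[{\rm (i)}] $J_{\partial f+\partial g}(z)$ exists if and only if
$(f,g)\in\mathcal P(\Phi)$ for a linear modulus $\Phi$.
\item[{\rm (ii)}] For each closed ball centered at $u$ there is a modulus
$\Phi$ such that (\ref{Reg}) holds for all $x,y$ in the ball.
\item[{\rm (iii)}] Let $f=i_C$, $g=i_D$ and $\norm{z-u}\le1$. If
$d(x,C\cap D)\le\Phi(\max\{d(x,C),d(x,D)\})$ for all $x$, then
$(f,g)\in\mathcal P(\Phi)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) If $z-u=x^*+y^*$ with $x^*\in\partial f(u)$ and $y^*\in\partial g(u)$,
then $h_f(x)+h_g(y)\le\pair{y^*-x^*}{x-y}$. Conversely, if (\ref{Reg2}) holds
with $\Phi(s)=Ls$, then $(u,u)$ minimizes $L\norm{x-y}-h_f(x)-h_g(y)$. The
first term is continuous, so the sum rule gives $w$ with
$z-u+w\in2\partial f(u)$ and $z-u-w\in2\partial g(u)$. Add these inclusions.

(ii) Let $\Psi(s)$ be the supremum of $(h_f(x)+h_g(y))/2$ over $x,y$ in the
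ball with $\norm{x-y}\le2s$. Then $\Psi$ is finite, nonnegative, nondecreasing
and concave. If $x_i,y_i$ lie in the ball and $x_i-y_i\to0$, then along a
subsequence both converge weakly to some $x$, and along it
$\limsup(h_f(x_i)+h_g(y_i))\le h_f(x)+h_g(x)\le0$. Hence $\Psi(s)\to0$ as
$s\to0$, and we may take $\Phi(s):=\Psi(s)+s$.

(iii) Let $x\in C$, $y\in D$ and $v:=(x+y)/2$. Then $v$ is within
$\norm{x-y}/2$ of both sets, and
$\pair{z-u}{v-u}\le\pair{z-u}{v-P_{C\cap D}(v)}\le d(v,C\cap D)$.
\end{proof}

\section{Some properties of $\E_n(\Phi)$}
Let $E_1\ge\dots\ge E_n\ge E_{n+1}:=0$. For $\lambda\in\R^n$ define
$|\lambda|_E\ge0$ by
\[
|\lambda|_E^2:=\sum_{i,j=1}^n\lambda_i\lambda_jE_{\max\{i,j\}}
=\sum_{j=1}^n(\lambda_1+\dots+\lambda_j)^2(E_j-E_{j+1}).
\]
Let $\Lambda_n$ be the set of $\lambda\in\R^n$ such that
\[
(-1)^{j+1}\lambda_j\ge0~~(1\le j\le n),\qquad
\sum_{j~{\rm odd}}|\lambda_j|\le\frac12,\qquad
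\sum_{j~{\rm even}}|\lambda_j|\le\frac12.
\]
We call $E=(E_1,\dots,E_n)$ {\it admissible} if
\begin{equation}\label{Adm}
\sum_{j=1}^n|\lambda_j|E_j\le\Phi(|\lambda|_E)
\end{equation}
for all $\lambda\in\Lambda_n$. We call it {\it strongly admissible} if
$E_1>\dots>E_n>0$ and (\ref{Adm}) holds whenever $\sum_j|\lambda_j|\le1$.
Initial segments of admissible sequences are admissible, and blocks of
consecutive terms of strongly admissible sequences are strongly admissible.
Define
\[
\E_n(\Phi):=\sup\{E_n:E~\mbox{is admissible}\}.
\]
This is a convex program, because $\Phi(\sqrt{\cdot}\,)$ is concave. Its value
is finite, since $\lambda=e_1/2$ gives $E_1\le4\Theta(1)$. We begin with one
tool for each direction of the estimate.

\begin{proposition}\label{Up}
Let $1\le m<n$ and $l\ge1$ be integers, and let $N:=n-m+l$. Then
\[
\E_n(\Phi)\le\Theta(N(N-1))+\frac{l(l-1)}{N(N-1)}\E_m(\Phi).
\]
\end{proposition}
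\begin{proof}
Let $E$ be admissible. Put $\omega_j:=j-m+l$ for $m\le j<n$ and $\omega_j:=0$
otherwise, and let
\[
\tau:=2\sum_j\omega_j=N(N-1)-l(l-1),\qquad
\lambda_j:=(-1)^{j+1}(\omega_j+\omega_{j-1})/\tau.
\]
Then $\lambda_1+\dots+\lambda_j=(-1)^{j+1}\omega_j/\tau$. In particular
$\sum_j\lambda_j=0$. Also $\sum_j|\lambda_j|=1$, so $\lambda\in\Lambda_n$. For
$m\le j<n$ we have $\sum_{i\le j}|\lambda_i|=(\omega_j^2-l(l-1))/\tau$.
Summation by parts gives
\[
\sum_j|\lambda_j|E_j=E_n+\tau|\lambda|_E^2-\frac{l(l-1)}\tau(E_m-E_n).
\]
By (\ref{Adm}) and (\ref{Theta}),
$N(N-1)E_n\le\tau\Theta(\tau)+l(l-1)E_m$. The claim follows from (\ref{Mono})
and $E_m\le\E_m(\Phi)$.
\end{proof}

\begin{proposition}\label{Low}
Let $E_1>\dots>E_n>0$, $\delta\ge0$ and $F_j:=\max\{E_j-\delta,0\}$. If
$\sum_j|\lambda_j|\le1$, then
\[
\sum_{j=1}^n|\lambda_j|E_j\le\delta+|\lambda|_E\sqrt{Q},\quad\mbox{where}~
Q:=F_1+\sum_{j=1}^{n-1}\frac{4F_jF_{j+1}}{E_j-E_{j+1}}.
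\]
\end{proposition}
\begin{proof}
Let $V_j:=\lambda_1+\dots+\lambda_j$, $V_0:=0$ and $F_{n+1}:=0$. Since
$|\lambda_j|\le|V_j|+|V_{j-1}|$, the Cauchy--Schwarz inequality gives
\[
\sum_j|\lambda_j|E_j-\delta\le\sum_{j=1}^n|V_j|(F_j+F_{j+1})
\le|\lambda|_E\left(\sum_{j=1}^n\frac{(F_j+F_{j+1})^2}{E_j-E_{j+1}}\right)^{1/2}.
\]
Write $(F_j+F_{j+1})^2=(F_j-F_{j+1})^2+4F_jF_{j+1}$. As
$0\le F_j-F_{j+1}\le E_j-E_{j+1}$, the last sum is at most $Q$.
\end{proof}

\begin{theorem}\label{Est}
Let $\Phi$ be a modulus.
\begin{enumerate}
\item[{\rm (i)}] $\frac{16}{25}\Theta(n^2)\le\E_n(\Phi)\le\Theta(n(n-1))
\le\frac n{n-1}\Theta(n^2)$ for all $n\ge2$.
\item[{\rm (ii)}] If $\Phi(s)=\kappa s^\gamma$ with $2/3\le\gamma\le1$, then
$\E_n(\Phi)\ge\Theta(n^2)$ for all $n\ge1$.
\item[{\rm (iii)}] If $\tau^\alpha\Theta(\tau)$ has a finite positive limit as
$\tau\to\infty$ for some $\alpha\in(0,1/2)$, then
$\limsup_n\E_n(\Phi)/\Theta(n^2)<1$. This applies to
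$\Phi(s)=\kappa s^\gamma$ with $\gamma<2/3$.
\end{enumerate}
The lower bounds in {\rm (i)} and {\rm (ii)} are furnished by strongly
admissible sequences.
\end{theorem}
\begin{proof}
Let $s>0$ attain the maximum in (\ref{Theta}) for $\tau=n^2$, and let
$0<\sum_j|\lambda_j|\le1$.

(i) The upper bounds follow from Proposition \ref{Up} with $m=l=1$ and from
(\ref{Mono}). For the lower bound, put $K:=\Phi(s)^2/(4ns^2)$ and
$1/E_j:=1/\Phi(s)+j/K$. Then $E_1\le\min\{K,\Phi(s)\}$ and
$E_jE_{j+1}/(E_j-E_{j+1})=K$ for $j<n$. In Proposition \ref{Low} with
$\delta=0$ we therefore have $Q\le4nK=\Phi(s)^2/s^2$. Hence
\[
\sum_j|\lambda_j|E_j\le\Phi(s)\min\{1,|\lambda|_E/s\}\le\Phi(|\lambda|_E),
\]
so $E$ is strongly admissible. Since $(1+4x)(1-x)\le25/16$ for all real $x$,
\[
E_n=\frac{\Phi(s)^2}{\Phi(s)+4n^2s^2}\ge\frac{16}{25}(\Phi(s)-n^2s^2).
\]

(ii) The choice of $s$ gives $K:=n^2s^2=\gamma\Phi(s)/2$. Put
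\[
E_j:=(1-\gamma)\Phi(s)+nK/j\qquad(1\le j\le n),
\]
so that $E_n=\Theta(n^2)$. Let
\[
x:=\frac{|\lambda|_E}s>0,\quad\delta:=(1-\gamma)\Phi(s)x^\gamma,\quad
\theta:=\frac{2(1-\gamma)}\gamma,\quad\sigma:=\frac{\theta(x^\gamma-1)}n.
\]
The assumption on $\gamma$ means that $\theta\in[0,1]$. By the weighted
arithmetic--geometric mean inequality,
$1+\sigma n=1-\theta+\theta x^\gamma\ge x^{2-2\gamma}$. In particular
$1+\sigma j>0$ for $0\le j\le n$. Since $E_j-\delta=nK(1-\sigma j)/j$, we have
$F_j\le nK/(j(1+\sigma j))$. Thus
\[
Q\le\sum_{j=0}^{n-1}\frac{4nK}{(1+\sigma j)(1+\sigma(j+1))}
=\frac{4n^2K}{1+\sigma n}\le4n^2Kx^{2\gamma-2}.
\]
Proposition \ref{Low} now gives
$\sum_j|\lambda_j|E_j\le\delta+2Kx^\gamma=\Phi(s)x^\gamma=\Phi(|\lambda|_E)$.

(iii) Fix $\epsilon\in(0,1)$. Apply Proposition \ref{Up} with
$m=\lceil\epsilon n\rceil$ and $l=2m$, and bound $\E_m(\Phi)$ by (i). We get
\[
\limsup_{n\to\infty}\frac{\E_n(\Phi)}{\Theta(n^2)}
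\le(1+\epsilon)^{-2\alpha}+4\epsilon^{2-2\alpha}.
\]
Since $2-2\alpha>1$, the right side is less than $1$ for small $\epsilon$. For
the H\"older modulus, (\ref{Hol}) gives $\alpha=\gamma/(2-\gamma)$.
\end{proof}

\section{Convergence analysis}
We first identify $\varepsilon_n(\Phi)$, and then compare it with the error of
the method in \cite{M}.

\subsection{The optimal worst-case error}
The next proposition is a form of the resisting oracle of Nemirovsky and Yudin
\cite{NY}. Dividing a chain between two proximal oracles according to parity
is an idea used in \cite{WS}.

\begin{proposition}\label{Resist}
Let $\dim H\ge2n+1$. Let $C,D\subset\R^{n+1}$ be intersecting closed convex
sets such that, for $1\le j\le n$,
\begin{equation}\label{Parity}
\Pi_jC\subset C~~(j~\mbox{odd}),\qquad\Pi_jD\subset D~~(j~\mbox{even}).
\end{equation}
For every $n$-step method there is a linear isometry $U\colon\R^{n+1}\to H$
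such that, for the indicator functions of $z+UC$ and $z+UD$ in a suitable
order, the error is at least $|\pair{P_{C\cap D}(0)}{e_{n+1}}|$.
\end{proposition}
\begin{proof}
We may assume $z=0$. The first request does not depend on the instance, so we
can order the sets in such a way that it concerns $UC$. We construct $U$ while
the method runs. When $q_j$ is presented, choose a unit vector $Ue_j$
orthogonal to $Ue_1,\dots,Ue_{j-1}$ and to $q_1,\dots,q_j$. All later columns
will be orthogonal to $q_j$ as well. Hence $U^*q_j$ is already determined and
lies in $\ran\Pi_{j-1}$. The requested set $S\in\{C,D\}$ is invariant under
$\Pi_{j-1}$ or $\Pi_j$. By (\ref{Inv}), the answer
$P_{US}(q_j)=UP_S(U^*q_j)$ involves only $Ue_1,\dots,Ue_j$.

After $\hat u$ is returned, choose a unit vector $Ue_{n+1}$ orthogonal to the
$2n$ vectors $Ue_j$ and $q_j$, $j\le n$. Both of its signs are consistent with
all answers. The two corresponding solutions $UP_{C\cap D}(0)$ are at distance
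$2|\pair{P_{C\cap D}(0)}{e_{n+1}}|$ from each other, so one of them is at
least half that far from $\hat u$.
\end{proof}

With $E_1\ge\dots\ge E_n\ge E_{n+1}=0$ and $\rho>0$ we associate the points
\begin{equation}\label{Chain}
a_1:=\rho e_1,\qquad a_{j+1}:=a_j+\sqrt{E_j-E_{j+1}}\,e_{j+1}
\end{equation}
of $\R^{n+1}$, and we write $a:=a_{n+1}$. They satisfy
\begin{equation}\label{Gram}
\begin{gathered}
\Pi_ja_i=a_{\min\{i,j\}},\qquad\pair{-a}{a_j-a}=E_j,\\
\pair{a_i-a}{a_j-a}=E_{\max\{i,j\}}.
\end{gathered}
\end{equation}

\begin{theorem}\label{Exact}
Let $\Phi$ be a modulus, $n\ge1$ and $\dim H\ge2n+1$. Then
\[
\varepsilon_n(\Phi)^2=\E_n(\Phi).
\]
The value is unchanged if $\mathcal P(\Phi)$ is restricted to indicator
functions of simplices. The inequality $\varepsilon_n(\Phi)^2\le\E_n(\Phi)$
holds in every dimension.
\end{theorem}
\begin{proof}
{\it Lower bound.} Let $E$ be admissible, take $\rho=1$, and put
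\[
C:=\conv(\{a\}\cup\{a_j:j~\mbox{odd}\}),\qquad
D:=\conv(\{a\}\cup\{a_j:j~\mbox{even}\}).
\]
These simplices satisfy (\ref{Parity}). For $x\in C$ and $y\in D$ there is
$\lambda\in\Lambda_n$ with
\begin{equation}\label{Comb}
x=a+2\sum_{j~{\rm odd}}|\lambda_j|(a_j-a),\qquad
y=a+2\sum_{j~{\rm even}}|\lambda_j|(a_j-a).
\end{equation}
By (\ref{Gram}) and (\ref{Adm}),
\[
\pair{-a}{\frac{x+y}2-a}=\sum_j|\lambda_j|E_j\le\Phi(|\lambda|_E)
=\Phi\left(\frac{\norm{x-y}}2\right).
\]
The case $x=y$ shows that $a=P_{C\cap D}(0)$. The general case then shows that
the instances in Proposition \ref{Resist} belong to $\mathcal P(\Phi)$. As
$\pair a{e_{n+1}}=\sqrt{E_n}$, we obtain $\varepsilon_n(\Phi)^2\ge E_n$.

{\it Upper bound.} Fix $\theta>\E_n(\Phi)$. For $h\in\R^n$ let $[h]$ be the
matrix with entries $h_{\max\{i,j\}}$. Let $\mathcal K$ be the set of matrices
$G-[h]$, where $G$ is symmetric positive semidefinite, $G_{nn}\ge\theta$ and
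\begin{equation}\label{Data}
\sum_j|\lambda_j|h_j\le\Phi\left(\sqrt{\lambda^\top G\lambda}\right)
\qquad(\lambda\in\Lambda_n).
\end{equation}
This set is nonempty and convex. Taking $\lambda=(-1)^{j+1}e_j/2$ gives
$h_j\le G_{jj}/2+2\Theta(1)$. Thus $X=G-[h]\in\mathcal K$ satisfies
$X_{jj}\ge G_{jj}/2-2\Theta(1)$. So the trace is bounded below on
$\mathcal K$. Moreover, $G$ and $h$ stay bounded when $X$ does, and hence
$\mathcal K$ is closed.

We claim that $0\notin\mathcal K$. If $G=[h]$, then
$h_j-h_{j+1}=(e_j-e_{j+1})^\top G(e_j-e_{j+1})\ge0$ for $j<n$, and
$h_n\ge\theta$. By (\ref{Data}), $h$ is admissible, contrary to the choice of
$\theta$.

By strong separation there is a symmetric matrix $M$ with
\begin{equation}\label{Sep}
\inf_{X\in\mathcal K}\tr(MX)>0.
\end{equation}
Put $b_j:=M_{jj}+2\sum_{i<j}M_{ij}$, so that $\tr(M[h])=\sum_jb_jh_j$. The
conditions defining $\mathcal K$ are preserved when $G_{jj}$ is increased or
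$h_j$ is decreased. Hence $M_{jj}\ge0$ and $b_j\ge0$. Since the trace is
bounded below on $\mathcal K$, (\ref{Sep}) remains true after a small positive
multiple of the identity is added to $M$. So we may assume $M_{jj}>0$ and
$b_j>0$ for all $j$.

Let $f_j:=f$ for odd $j$ and $f_j:=g$ for even $j$. Consider the $n$-step
method
\begin{equation}\label{Opt}
p_j:=\prox_{\frac{2b_j}{M_{jj}}f_j}
\left(z+\frac2{M_{jj}}\sum_{i<j}M_{ij}(z-p_i)\right),\qquad\hat u:=p_n.
\end{equation}
Apply it to $(f,g)\in\mathcal P(\Phi)$, and put
$G_{ij}:=\pair{p_i-u}{p_j-u}$ and $h_j:=h_{f_j}(p_j)$. Given
$\lambda\in\Lambda_n$, define $x$ and $y$ by (\ref{Comb}) with $u,p_j$ in
place of $a,a_j$. Concavity gives $h_f(x)+h_g(y)\ge2\sum_j|\lambda_j|h_j$, so
(\ref{Reg2}) implies (\ref{Data}). On the other hand, (\ref{Opt}) means that
\[
b_j(z-u)-M_{jj}(p_j-u)-2\sum_{i<j}M_{ij}(p_i-u)\in2b_j\partial f_j(p_j).
\]
Taking the inner product with $p_j-u$ and using the subgradient inequality, we
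get
\[
M_{jj}G_{jj}+2\sum_{i<j}M_{ij}G_{ij}\le b_jh_j.
\]
Summing over $j$ gives $\tr(M(G-[h]))\le0$. By (\ref{Sep}),
$G-[h]\notin\mathcal K$. The only condition that can fail is
$G_{nn}\ge\theta$. Therefore $\norm{p_n-u}^2<\theta$, and we let
$\theta\downarrow\E_n(\Phi)$.
\end{proof}

Theorems \ref{Est} and \ref{Exact} and formula (\ref{Hol}) yield the
following.

\begin{corollary}\label{Holder}
Let $\dim H=\infty$ and $\Phi(s)=\kappa s^\gamma$ with $0<\gamma\le1$. Then
$\varepsilon_n(\Phi)$ has exact order $n^{-\gamma/(2-\gamma)}$. Moreover,
\[
\lim_{n\to\infty}n^{2\gamma/(2-\gamma)}\varepsilon_n(\Phi)^2
=\left(1-\frac\gamma2\right)\kappa
\left(\frac{\gamma\kappa}2\right)^{\gamma/(2-\gamma)}
\]
holds if and only if $\gamma\ge2/3$.
\end{corollary}

\begin{remark}
The case $\gamma=1$ is the setting of \cite{M,CJRA}, where the order $1/n$ is
known. For two sets and $\gamma<1$, the exponent appears as an upper bound, up
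to a logarithm, when the penalty method of \cite[Theorem 3.8]{CSJW} is applied
to $d(\cdot,C)^2+d(\cdot,D)^2$ with a parameter tuned to the error bound.
Reading a method off a dual certificate, as in (\ref{Opt}), is in the spirit
of Drori and Taylor \cite{DT}. The exact minimax error of smooth convex
minimization was found by Drori \cite{D}.
\end{remark}

\subsection{Convergence of Matsushita's method}
Let $A:=\partial f$, $B:=\partial g$ and $\beta\in(0,1)$. Following \cite{M},
put
\[
(A_z)^{(\beta)}(x):=2(1-\beta)A(x/\beta+z)+\frac{1-\beta}\beta x,
\]
and define $(B_z)^{(\beta)}$ likewise. Let $r_0>0$ and
$r_{k+1}:=r_k/\sqrt{1+2r_k(1-\beta)/\beta}$. Write $J_T:=(I+T)^{-1}$. The
method starts from $z_0\in H$, $x_0:=J_{r_0(A_z)^{(\beta)}}(z_0)$ and
$y_0:=(z_0-x_0)/r_0$, and for $k\ge1$ it computes
\begin{equation}\label{Mat}
\left\{
\begin{array}{l}
x_k=J_{r_{k-1}(A_z)^{(\beta)}}(z_{k-1}+r_{k-1}y_{k-1}),\\
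y_k=y_{k-1}+(z_{k-1}-x_k)/r_{k-1},\\
z_k=J_{r_k(B_z)^{(\beta)}}(x_k-r_ky_k).
\end{array}\right.
\end{equation}
Each resolvent costs one proximal evaluation \cite[Proposition 3.2]{M}. So the
approximation $\xi_k:=x_k/\beta+z$ to $u$ costs $2k$ evaluations for $k\ge1$.
Put also
\[
\zeta_k:=\frac{z_k}\beta+z,\quad w_k:=\frac{y_k}{1-\beta},\quad
t_k:=\frac\beta{(1-\beta)r_k},\quad v_k:=t_k(\xi_k-\zeta_k)-w_k.
\]
Then
\begin{equation}\label{Norm}
\begin{gathered}
t_{k+1}^2=t_k^2+2t_k,\qquad w_{k+1}-w_k=t_k(\zeta_k-\xi_{k+1}),\\
w_k\in2\partial f(\xi_k)+\xi_k-z,\qquad v_k\in2\partial g(\zeta_k)+\zeta_k-z,
\end{gathered}
\end{equation}
where the last inclusion holds for $k\ge1$ and the other relations for
$k\ge0$. The first relation gives $t_k\to\infty$ and $t_{k+1}-t_k\to1$, so
$t_k/k\to1$.

\begin{theorem}\label{Rate}
For every instance of (\ref{Prob}), $\{\xi_k\}$ converges strongly to $u$.
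Moreover, there is a closed ball centered at $u$, depending on the instance
and the initial data, with the following property. If (\ref{Reg}) holds on
this ball with a modulus $\Phi$, then
\begin{equation}\label{Bound}
\norm{\xi_k-u}\le\sqrt{2\Theta(t_k^2/2)}
+\frac{t_1\norm{\xi_1-u}+\norm{w_1}}{t_k}\qquad(k\ge2).
\end{equation}
\end{theorem}
\begin{proof}
We start from the identity behind \cite[Proposition 3.1]{DY} and
\cite[Proposition 4.1]{M}. Substituting the formulas for $w_{j+1}$ and $v_j$
and expanding gives
\begin{align*}
&2t_j\left(\pair{w_{j+1}}{\xi_{j+1}-u}+\pair{v_j}{\zeta_j-u}\right)\\
&\quad=t_j^2\left(\norm{\xi_j-u}^2-\norm{\xi_{j+1}-u}^2
-\norm{\xi_j-\zeta_j}^2\right)+\norm{w_j}^2-\norm{w_{j+1}}^2.
\end{align*}
For $j\ge1$, the inclusions in (\ref{Norm}) yield
\begin{align*}
\pair{w_{j+1}}{\xi_{j+1}-u}&\ge\norm{\xi_{j+1}-u}^2-h_f(\xi_{j+1}),\\
\pair{v_j}{\zeta_j-u}&\ge\norm{\zeta_j-u}^2-h_g(\zeta_j).
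\end{align*}
Hence $W_j:=t_j^2\norm{\xi_j-u}^2+\norm{w_j}^2$ satisfies
\begin{equation}\label{Energy}
W_{j+1}+2t_j\norm{\zeta_j-u}^2\le W_j+2t_j(h_f(\xi_{j+1})+h_g(\zeta_j)).
\end{equation}
Fix $k\ge2$, let $\tau:=\sum_{j=1}^{k-1}2t_j=t_k^2-t_1^2$, and put
\[
\bar\xi:=\frac1\tau\sum_{j=1}^{k-1}2t_j\xi_{j+1},\qquad
\bar\zeta:=\frac1\tau\sum_{j=1}^{k-1}2t_j\zeta_j,\qquad
s:=\frac{\norm{\bar\xi-\bar\zeta}}2.
\]
By (\ref{Norm}), $\norm{w_k-w_1}=\tau s$, so
$\norm{w_k}^2-\norm{w_1}^2\ge\tau^2s^2-2\tau s\norm{w_1}$. Summing
(\ref{Energy}) and using Jensen's inequality, we obtain
\begin{equation}\label{Sum}
\begin{split}
&t_k^2\norm{\xi_k-u}^2+2\tau\norm{\bar\zeta-u}^2+\tau^2s^2\\
&\qquad\le t_1^2\norm{\xi_1-u}^2+2\tau s\norm{w_1}
+\tau(h_f(\bar\xi)+h_g(\bar\zeta)).
\end{split}
\end{equation}
Divide by $\tau\ge2t_1$ and use the affine majorants of $h_f$ and $h_g$. This
gives
\[
2\norm{\bar\zeta-u}^2+2t_1s^2\le K(1+\norm{\bar\zeta-u}+s)
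\]
with $K$ independent of $k$. Hence $\bar\xi$ and $\bar\zeta$ stay in a fixed
ball centered at $u$.

Suppose that (\ref{Reg2}) holds on this ball, and let $\epsilon\in(0,1)$. We
have $2\tau s\norm{w_1}-\epsilon\tau^2s^2\le\norm{w_1}^2/\epsilon$. By
(\ref{Mono}),
\[
2\tau\Phi(s)-(1-\epsilon)\tau^2s^2
\le2\tau\Theta\left(\frac{(1-\epsilon)\tau}2\right)
\le\frac{2t_k^2\Theta(t_k^2/2)}{1-\epsilon}.
\]
Inserting both bounds in (\ref{Sum}) and taking the infimum over $\epsilon$,
we get
\[
t_k^2\norm{\xi_k-u}^2\le t_1^2\norm{\xi_1-u}^2
+\left(\norm{w_1}+t_k\sqrt{2\Theta(t_k^2/2)}\right)^2.
\]
This implies (\ref{Bound}). By Proposition \ref{Meaning} (ii), a suitable
modulus always exists. Since $\Theta$ tends to $0$, it follows that
$\xi_k\to u$.
\end{proof}

\begin{corollary}\label{Five}
Let $\dim H=\infty$ and $(f,g)\in\mathcal P(\Phi)$. Then
\[
\norm{\xi_k-u}\le(5+o(1))\,\varepsilon_{2k}(\Phi)+O(1/k).
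\]
If $\Phi(s)/s\to\infty$ as $s\to0$, the last term can be omitted.
\end{corollary}
\begin{proof}
For large $k$ we have $t_k^2/2\le4k^2$. By (\ref{Mono}) and Theorems \ref{Est}
and \ref{Exact},
\begin{equation}\label{Four}
\sqrt{2\Theta(t_k^2/2)}\le\frac{4k}{t_k}\sqrt{\Theta(4k^2)}
\le\frac{5k}{t_k}\varepsilon_{2k}(\Phi).
\end{equation}
If $\Phi(s)/s\to\infty$, then $k\varepsilon_{2k}(\Phi)\to\infty$ by
(\ref{Mono}).
\end{proof}

\section{Applications}
We now turn to the best approximation problem, that is, to (\ref{Prob}) with
$f=i_C$ and $g=i_D$.

\subsection{Best approximation problems with an error bound}
A metric error bound is a stronger assumption than (\ref{Reg}), so it might be
expected to allow a better order of convergence. We show that it does not. Let
$\mathcal Q(\Phi)$ be the class of pairs of closed convex sets with
$d(z,C\cap D)\le1$ and
\begin{equation}\label{EB}
d(x,C\cap D)\le\Phi(s)+3s,\quad\mbox{where}~s:=\max\{d(x,C),d(x,D)\},
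\end{equation}
for all $x\in H$. A linear term is included because the left side is always at
least $s$. Let $\varepsilon_n'(\Phi)$ be the optimal worst-case error of
$n$-step methods on $\mathcal Q(\Phi)$.

\begin{theorem}\label{Metric}
Let $\dim H=\infty$ and let $\Phi$ be a modulus.
\begin{enumerate}
\item[{\rm (i)}] $\liminf_n\varepsilon_n'(\Phi)^2/\Theta(n^2)\ge16/25$.
\item[{\rm (ii)}] If $\Phi(s)/s\to\infty$ as $s\to0$, then
$\limsup_n\varepsilon_n'(\Phi)^2/\Theta(n^2)\le1$. In this case, for fixed
$z_0$, $r_0$ and $\beta$, method (\ref{Mat}) satisfies
\[
\sup_{(C,D)\in\mathcal Q(\Phi)}\norm{\xi_k-u}
\le(5+o(1))\,\varepsilon_{2k}'(\Phi).
\]
\item[{\rm (iii)}] If $\Phi(s)=\kappa s^\gamma$ with $0<\gamma<1$, then
$\varepsilon_n'(\Phi)^2/\Theta(n^2)\to1$ if and only if $\gamma\ge2/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\it Lower bounds.} Let $c:=1$ if $\Phi$ is a H\"older modulus with
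$\gamma\ge2/3$, and $c:=16/25$ otherwise. Fix $\rho\in[1/2,1)$ and put
$m:=\lceil\sqrt n\rceil$. Theorem \ref{Est} provides a strongly admissible
sequence $E'$ of length $n+m$ whose last term is at least $c\,\Theta((n+m)^2)$.
Let $E_j:=\rho^2E'_{j+m}$ for $1\le j\le n$, and $E_{n+1}:=0$. If
$\sum_j|\lambda_j|\le1$, then
\begin{equation}\label{Scaled}
\sum_j|\lambda_j|E_j\le\rho^2\Phi(|\lambda|_E/\rho)\le\rho\,\Phi(|\lambda|_E).
\end{equation}
Define $a_j$ and $a$ by (\ref{Chain}). Since $E_1\le\E_{m+1}(\Phi)\to0$, we
have $\norm a^2=\rho^2+E_1\le1$ for large $n$.

Consider the points $\sum_{j=1}^{n+1}\mu_ja_j+\eta e_1$, where $\mu$ is a
probability vector and $\eta\in\R$. The coordinates $(\mu,\eta)$ are unique,
because the $a_j$ are affinely independent and have the same first coordinate.
Define two polyhedra by
\[
C:=\Big\{\rho\eta\ge2\sum_{j~{\rm even}}\mu_jE_j\Big\},\qquad
D:=\Big\{\rho\eta\ge2\sum_{j~{\rm odd}}\mu_jE_j\Big\}.
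\]
The map $\Pi_j$ keeps $\eta$ and moves all weights with index greater than $j$
to the index $j$. Hence (\ref{Parity}) holds. We have $a\in C\cap D$. For
$x=(\mu,\eta)\in C\cap D$, adding the two defining inequalities gives
$\pair{-a}{x-a}=\sum_j\mu_jE_j-\rho\eta\le0$. Thus $a=P_{C\cap D}(0)$.

Let $x=(\mu,\eta)\in C$ and $y=(\mu',\eta')\in D$ with $\norm{x-y}\le2s$. Put
$\lambda_j:=(\mu_j-\mu'_j)/2$ for $j\le n$. Then $\sum_j|\lambda_j|\le1$, and
\[
\frac{x-y}2=\sum_{j=1}^n\lambda_j(a_j-a)+\frac{\eta-\eta'}2e_1.
\]
The two terms are orthogonal, so $|\lambda|_E\le s$. Put
\[
S:=\sum_j(-1)^{j+1}\lambda_jE_j,\qquad
R:=\pair a{\frac{x-y}2}=\frac{\rho(\eta-\eta')}2-\sum_j\lambda_jE_j.
\]
Since $x\in C$, the midpoint $(x+y)/2$ violates the inequality defining $C$ by
at most
\[
-2\sum_{j~{\rm even}}\lambda_jE_j+\frac{\rho(\eta-\eta')}2=S+R.
\]
Likewise, since $y\in D$, it violates the inequality defining $D$ by at most
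$S-R$. We have $S\le\rho\Phi(s)$ by (\ref{Scaled}), and $|R|\le s\le2\rho s$.
Therefore
\[
\frac{x+y}2+(\Phi(s)+2s)e_1\in C\cap D.
\]
Now embed the two sets in $H$ as in Proposition \ref{Resist}. If a point of
$H$ is within $s$ of both sets, then its two projections are at most $2s$
apart, and it is within $s$ of their midpoint. This proves (\ref{EB}). By
Proposition \ref{Resist} and (\ref{Mono}),
\[
\varepsilon_n'(\Phi)^2\ge E_n\ge c\rho^2\frac{n^2}{(n+m)^2}\Theta(n^2)
\]
for large $n$. Letting $n\to\infty$ and then $\rho\uparrow1$ gives (i) and the
lower bound needed in (iii).

{\it Upper bounds.} Let $\tilde\Phi(s):=\Phi(s)+3s$, and let $\tilde\Theta$ be
the corresponding function (\ref{Theta}). By Proposition \ref{Meaning} (iii),
the pairs in $\mathcal Q(\Phi)$ belong to $\mathcal P(\tilde\Phi)$. For
$\epsilon\in(0,1)$,
\[
\Theta(\tau)\le\tilde\Theta(\tau)
\le\Theta((1-\epsilon)\tau)+\frac9{4\epsilon\tau}
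\le\frac{\Theta(\tau)}{1-\epsilon}+\frac9{4\epsilon\tau}.
\]
If $\Phi(s)/s\to\infty$, then $\tilde\Theta(\tau)/\Theta(\tau)\to1$ by
(\ref{Mono}). Theorems \ref{Est} and \ref{Exact}, applied to $\tilde\Phi$, now
give the first claim of (ii) and the rest of (iii).

Finally, $P_C$ is nonexpansive and fixes $u$, and $\norm{z-u}\le1$. So
$\norm{\xi_1-u}$ and $\norm{w_1}$ are bounded uniformly on $\mathcal Q(\Phi)$.
The second claim of (ii) follows from (i), (\ref{Bound}) and the first
inequality in (\ref{Four}), the latter two applied to $\tilde\Phi$.
\end{proof}

\begin{remark}
For a linear $\Phi$, (\ref{EB}) is linear regularity, under which alternating
projections converge linearly to some point of $C\cap D$. By {\rm (i)}, the
worst-case order $1/k$ of \cite[Corollary 5.3]{M} for the nearest point still
cannot be improved by a deterministic method.
\end{remark}

\subsection{Lower bounds on a fixed pair of sets}
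The sets used so far depend on $n$. For method (\ref{Mat}), a single pair
serves for all iterations.

\begin{corollary}
Let $H=\ell^2$ and $z=z_0=0$, and let $\{E_j\}$ decrease strictly to $0$.
There are intersecting compact convex sets $C$ and $D$ such that
$\norm{\xi_k-u}^2\ge E_{2k}$ for all $k\ge1$. If
$E_j=j^{-2\gamma/(2-\gamma)}$ with $0<\gamma<1$, then (\ref{Reg}) holds with a
H\"older modulus of exponent $\gamma$, and $\norm{\xi_k-u}$ has exact order
$k^{-\gamma/(2-\gamma)}$.
\end{corollary}
\begin{proof}
Define $a_j$ for all $j$ by (\ref{Chain}) with $\rho=1$, and let
$a:=\lim_ja_j$. Then (\ref{Gram}) remains true. Let $C$ and $D$ be the closed
convex hulls of the $a_j$ with odd and with even index. They are compact,
contain $a$ and satisfy (\ref{Parity}) for all $j\ge1$. The ratios
$\pair x{e_j}/\pair a{e_j}$ with indices $j$ and $j+1$ agree on $C$ for even
$j$, and on $D$ for odd $j$. The first ratio equals $1$ on both sets. Hence
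$C\cap D=\{a\}$ and $u=a$.

Every point projected by (\ref{Mat}) is a linear combination of earlier
projections, and the first projection is $P_C(0)$. By (\ref{Inv}) and
induction, $\xi_k\in\ran\Pi_{2k}$. Thus $\norm{\xi_k-u}^2\ge E_{2k}$.

Now let $E_j=j^{-2\alpha}$ with $\alpha:=\gamma/(2-\gamma)<1$. Apply
Proposition \ref{Low} to any initial segment, with $\delta=E_m$. Then
\[
Q\le1+\sum_{j<m}\frac4{(j+1)^{2\alpha}-j^{2\alpha}}\le K^2m^{2-2\alpha},
\]
where $K$ depends only on $\alpha$. So
$\sum_j|\lambda_j|E_j\le m^{-2\alpha}+Km^{1-\alpha}s$, where $s:=|\lambda|_E$.
For $0<s\le1$, the choice $m=\lceil s^{-1/(1+\alpha)}\rceil$ bounds this by
$\kappa s^\gamma$ with $\kappa:=1+2K$. For $s>1$ the sum is at most $E_1=1$.
By (\ref{Comb}) and density, (\ref{Reg}) holds with $\Phi(s)=\kappa s^\gamma$.
Theorem \ref{Rate} and (\ref{Hol}) give the matching upper bound.
\end{proof}

\begin{remark}
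It is asked in \cite[Section 6]{M} whether (\ref{Mat}) converges linearly for
two closed subspaces. It does not when $P_{C\cap D}(z_0)\ne0$, in any
dimension. Indeed, put $\pi_k:=P_{C\cap D}(\xi_k-z)=P_{C\cap D}(\xi_k-u)$ and
apply $P_{C\cap D}$ to (\ref{Norm}). All normal vectors are annihilated. We
find that $\pi_1$ is a positive multiple of $P_{C\cap D}(z_0)$, and that
\[
\pi_{k+1}=\frac{t_k^2+1}{(t_k+1)^2}\,\pi_k\qquad(k\ge1).
\]
The factor is at least $t_k^2/t_{k+1}^2$. Hence
$\norm{\xi_k-u}\ge t_1^2\norm{\pi_1}/t_k^2$, which has order $k^{-2}$.
\end{remark}

\section{Conclusion}
We identified the optimal worst-case error of deterministic splitting methods
for (\ref{Prob}), for every modulus in (\ref{Reg}) and every number $n$ of
evaluations, in spaces of dimension at least $2n+1$. The method of \cite{M}
needs no qualification condition to converge. In infinite dimensions, and
apart from the term due to its starting point, it is asymptotically within a
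factor of five of the optimum for all moduli at once.

For H\"older exponents $\gamma\ge2/3$ we obtained the optimal leading constant
in closed form. For $\gamma<2/3$ we showed that this formula is not sharp, and
a closed form remains to be found. Our lower bounds do not cover randomized
methods.

\end{document}
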